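\documentclass[journal,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\bfU}{\mathbf{U}}
\newcommand{\bfR}{\mathbf{R}}
\newcommand{\bfM}{\mathbf{M}}
\newcommand{\bfT}{\mathbf{T}}
\newcommand{\bfB}{\mathbf{B}}
\newcommand{\bfD}{\mathbf{D}}
\newcommand{\bfH}{\mathbf{H}}
\newcommand{\ev}{\operatorname{ev}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}

\title{A Short Analysis of Coded Approximate Ring All-Reduce via Delay Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The CERAR protocol of Munim and Ramamoorthy approximately sums the gradients of
$N\ge2$ workers on a ring, each gradient being split into $c$ chunks. Their main
theorem gives the error of a Vandermonde construction, concludes that the error
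can be made arbitrarily small, and shows that it cannot be zero when $c>N$. We
give a simpler proof of the entire theorem. When messages are read as
polynomials, a trip around the ring is multiplication by $x^N$. The error formula
then follows by substituting the Vandermonde nodes for $x$. Zero error is ruled
out by two explicit inputs at two neighboring workers.

The same description shortens the proof of their singular value theorem, under
their nonsingularity assumption. The two inputs also yield a converse. For fixed
$c>N$, every choice of CERAR encoders and decoders with error at most
$\delta\to0$ has condition numbers $\Omega(\delta^{-r_\star})$, where
$r_\star=\lceil c/N\rceil-1$. Thus the exponent that they achieve is optimal for
this protocol.
\end{abstract}

\section{Introduction}

In data-parallel training, workers $W_0,\dots,W_{N-1}$ each compute a gradient of
length $d$ on their own part of a dataset. All of them need the sum of these
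gradients before the parameters can be updated. We consider the case in which the
workers form a ring and $W_i$ transmits only to $W_{i+1}$. Throughout, $N\ge2$ and
worker indices are taken modulo $N$.

\noindent{\bf Background and Motivation:}
The standard ring algorithm \cite{PY} delivers the exact sum at a cost of
$2(N-1)d/N$ transmitted numbers per worker. Munim and Ramamoorthy \cite{MR} showed
that an approximate sum is cheaper. Their protocol, CERAR, cuts each gradient into
$c$ chunks and transmits one coded chunk in each of $L=c+N-2$ rounds, so its
normalized rate $L/c$ tends to one as $c$ grows. Their main theorem
\cite[Theorem~1]{MR} says that the error can be driven toward zero, although it
never reaches zero if $c>N$. Both statements are proved there by tracking
overlapping windows of rows in the decoding matrices. Our aim is a proof that
needs no windows and displays the common reason for the two statements.

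\noindent{\bf Problem Formulation:}
CERAR treats each of the $d/c$ positions within a chunk separately and
identically, so we take $d=c$. Worker $W_k$ holds a row vector
$g_k=(g_k[1],\dots,g_k[c])\in\mathbb R^c$ and encodes it as $g_k\bfU_k$, where
$\bfU_k$ is a $c\times c$ matrix. When the protocol ends, $W_i$ holds
\begin{equation}\label{eq:M}
Y_i=[g_i~\cdots~g_{i+N-1}]\,\bfM_i,\qquad
\bfM_i[r,:]=[\mathbf 0_{c\times(N-1-r)}~~\bfU_{i+r}~~\mathbf 0_{c\times r}],
\end{equation}
where $\bfM_i[r,:]$, $0\le r<N$, are the block rows of $\bfM_i$. (The
transmissions are recalled in Appendix, \S\ref{app:protocol}.) It outputs
$\hat g_i=Y_i\bfR_i$, where $\bfR_i$ is an $(L+1)\times c$ matrix. Let $\bfT$ be a
stack of $N$ copies of $I_c$. Then $\bfM_i\bfR_i-\bfT$ is the matrix of the map
from the inputs to the error $\hat g_i-\sum_kg_k$, and the least-squares (LS)
error of a design is
\[
\Phi(\bfU,\bfR)=\sum_{i=0}^{N-1}\norm{\bfM_i\bfR_i-\bfT}_F^2 .
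\]
We write $\norm{\cdot}$ for the Euclidean and spectral norms,
$\sigma_1\ge\sigma_2\ge\cdots$ for singular values, and
$\kappa_2=\sigma_{\max}/\sigma_{\min}$.

\noindent{\bf Related Work:}
The protocol, both constructions analyzed below, and the statements of
Theorems~\ref{thm:main} and~\ref{thm:sv} are due to \cite{MR}. We know of no proofs
of these theorems other than the ones given there. Exact All-Reduce over finite
fields, including on cycles, is studied by Zhou and Sun \cite{ZS}.

Our tools are standard. Representing delay by a formal variable is customary for
convolutional codes and for network codes on cyclic graphs \cite{KM,EF}.
Polynomial evaluation and interpolation are widely used in coded computation,
e.g., \cite{YMA}. Jeong et al.\ \cite{JDCC} use clustered evaluation points to make
approximate coded matrix multiplication cheaper than its exact version, and a
similar gap is classical for bilinear algorithms \cite{Bini}. Exhibiting inputs
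that a receiver cannot distinguish is a common converse technique, which
\cite{MR} uses for its lower bound on the rate.

\noindent{\bf Main Contributions:}
(i) We prove \cite[Theorem~1]{MR} in full from one polynomial identity
(Section~\ref{sec:main}). The following two items are not needed for that proof.
(ii) We shorten the proof of \cite[Theorem~2]{MR}, keeping its nonsingularity
assumption (Section~\ref{sec:tradeoff}). (iii) For fixed $c>N$, we show that the
least value of $\Phi$ subject to $\kappa_2(\bfM_i)\le C$ for all $i$ is
$\Theta(C^{-2/r_\star})$ as $C\to\infty$ (Section~\ref{sec:opt}). To our knowledge
the lower bound in (iii) is new.

\section{The CERAR Protocol in Polynomial Form}

Identify a row vector $(p_0,p_1,\dots)$ with the polynomial $\sum_tp_tx^t$, and
let $P_k=g_k\bfU_k$, a polynomial of degree less than $c$. Prepending a zero
multiplies by $x$, so \eqref{eq:M} reads $Y_i=\sum_{r=0}^{N-1}x^{N-1-r}P_{i+r}$.
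Listing the terms by worker gives
\begin{equation}\label{eq:key}
\boxed{\;x^{-i}Y_i=\sum_{k=i}^{N-1}x^{N-1-k}P_k
\;+\;x^{-N}\sum_{k=0}^{i-1}x^{N-1-k}P_k\;}\qquad(0\le i<N).
\end{equation}
Up to a shift, all workers see the same sum, except that some of its terms carry a
factor $x^{-N}$.

\subsection{Illustrative Example with $N=4$, $c=5$}

The first two workers hold
\[
Y_0=x^3P_0+x^2P_1+xP_2+P_3,\qquad Y_1=P_0+x^3P_1+x^2P_2+xP_3 .
\]
At a point where $x^4$ is close to $1$, the values of $Y_0$ and $x^{-1}Y_1$ are
nearly the same linear combination of the values of the $P_k$. This is why
approximate decoding works.

Now let $P_1=-x$ and $P_2=P_3=0$. The message $P_0=1$ makes $Y_0$ vanish, and the
message $P_0=x^4$ makes $Y_1$ vanish. A worker who sees zero announces that the sum
is zero. Under exact decoding, both $1$ and $x^4$ would therefore be the encoding
of $-g_1$, which is impossible.

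\subsection{Exact and Approximate Decoding}\label{sec:main}

\begin{lemma}\label{lem:exact}
If $c>N$, then $W_0$ and $W_1$ cannot both output $\sum_kg_k$ on every input.
\end{lemma}

\begin{proof}
Suppose that they do. Then any input with $Y_0=0$ or $Y_1=0$ has sum zero. Taking
inputs that are zero except at $W_k$, we see that $g_k\bfU_k=0$ forces $g_k=0$.
Hence each $\bfU_k$ is invertible, and since $N<c$ there are vectors $u,u',v$ with
\[
u\bfU_0=1,\qquad u'\bfU_0=x^N,\qquad v\bfU_1=x .
\]
When $g_k=0$ for all $k\ge2$, identity \eqref{eq:key} gives
\begin{equation}\label{eq:two}
Y_0=x^{N-2}(xP_0+P_1),\qquad Y_1=P_0+x^{N-1}P_1 .
\end{equation}
The input $(g_0,g_1)=(u,-v)$ has $Y_0=0$, so $u=v$. The input $(u',-v)$ has
$Y_1=0$, so $u'=v$. Thus $u=u'$ and $1=x^N$, a contradiction.
\end{proof}

The Vandermonde construction of \cite{MR} is the following. Fix distinct reals
$\xi_1,\dots,\xi_c$, and for $\tau>0$ put $z_j=e^{\tau\xi_j}$. Its encoders
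$\tilde\bfU_\tau$ and decoders $\tilde\bfR_\tau$ are
\begin{equation}\label{eq:vand}
\bfU_k^{-1}=\bigl(z_j^{\,N-1-k+t}\bigr)_{0\le t<c,\;1\le j\le c},\qquad
\bfR_i=\bigl(z_j^{\,t-i}\bigr)_{0\le t\le L,\;1\le j\le c}.
\end{equation}
The first matrix is invertible because the $z_j$ are distinct and nonzero.

\begin{theorem}[{\cite[Theorem~1]{MR}}]\label{thm:main}
As $\tau\downarrow0$,
\[
\Phi(\tilde\bfU_\tau,\tilde\bfR_\tau)
=\frac{N^3(N-1)}{2}\,\tau^2\sum_{j=1}^c\xi_j^2+O(\tau^3).
\]
Consequently $\inf_{\bfU,\bfR}\Phi(\bfU,\bfR)=0$. For $c>N$, no design attains
this infimum.
\end{theorem}

\begin{proof}
By \eqref{eq:vand}, the $j$-th entry of $g_k=P_k\bfU_k^{-1}$ is the value of
$x^{N-1-k}P_k$ at $z_j$, and the $j$-th entry of $\hat g_i=Y_i\bfR_i$ is the value
of $x^{-i}Y_i$ at $z_j$. Setting $x=z_j$ in \eqref{eq:key} therefore gives
\[
\hat g_i[j]-\sum_kg_k[j]=(z_j^{-N}-1)\sum_{k<i}g_k[j].
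\]
Summing the squares of the coefficients over all $i$ and $j$, we get
\[
\Phi(\tilde\bfU_\tau,\tilde\bfR_\tau)
=\frac{N(N-1)}{2}\sum_{j=1}^c\bigl(e^{-N\tau\xi_j}-1\bigr)^2,
\]
and $(e^{-N\tau\xi_j}-1)^2=N^2\tau^2\xi_j^2+O(\tau^3)$. The last assertion follows
from Lemma~\ref{lem:exact}.
\end{proof}

\begin{remark}
The proof in \cite{MR} passes through a general matrix construction and two
propositions on its windows. Here these are replaced by the substitution $x=z_j$,
which produces the same error term. For non-attainment, \cite{MR} derives a
recurrence linking the rows of all $N$ inverse encoders, iterates it around the
ring to find that the rows are periodic, and bounds the rank. The two inputs in
Lemma~\ref{lem:exact} expose the same period $N$ directly.
\end{remark}

\begin{remark}
Lemma~\ref{lem:exact} holds for any two workers $W_i,W_k$ with $i<k$: in
\eqref{eq:key}, take $P_k=-x^{k-i}$ and either $P_i=1$ or $P_i=x^N$. It also holds
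for nonlinear decoders, because an exact decoder must map the observation $0$ to
$0$. So for $c>N$ at most one worker can decode exactly. This is sharp, since
$W_0$ does so under \eqref{eq:vand}.
\end{remark}

\subsection{Trade-off between Error and Conditioning}\label{sec:tradeoff}

The second construction of \cite{MR} starts from an $N\times c$ matrix $\bfB$ with
rows $b_0,\dots,b_{N-1}$ and a $c\times c$ matrix $\bfH$. For small $\epsilon>0$,
let $\bfD=I_c+\epsilon\bfH$, and put $a_{mN+t}=b_t\bfD^m$ for $m\in\mathbb Z$ and
$0\le t<N$. Let $A_\ell(\epsilon)$ have rows $a_\ell,\dots,a_{\ell+c-1}$. The
design is $\bfU_k=A_{N-1-k}(\epsilon)^{-1}$, with $\bfR_i$ having rows
$a_{-i},\dots,a_{L-i}$.

For $0\le n<c$, write $n=mN+t$ with $0\le t<N$. Let $K^{(\ell)}$ be the $c\times c$
matrix whose row $n$ is $b_{(\ell+t)\bmod N}\bfH^m$. Up to the order of its rows,
this is the matrix $K^{(\ell)}(\bfB,\bfH)$ of \cite{MR}, and we make the same
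assumption as that paper.

{\bf Assumption:} $K^{(0)},\dots,K^{(N-1)}$ are nonsingular.

In this subsection $N,c,\bfB,\bfH$ are fixed and $\epsilon\downarrow0$.

\begin{theorem}[{\cite[Theorem~2]{MR}}]\label{thm:sv}
Under the Assumption, for $0\le\ell<N$ and $0\le n<c$,
\[
\sigma_{n+1}(A_\ell(\epsilon))=\Theta\bigl(\epsilon^{\lfloor n/N\rfloor}\bigr).
\]
That is, if $c=\beta N+s$ with $0\le s<N$, then each of the orders
$1,\epsilon,\dots,\epsilon^{\beta-1}$ occurs $N$ times, and $\epsilon^\beta$ occurs
$s$ times.
\end{theorem}

The proof, in Appendix, \S\ref{app:sv}, retains the finite-difference idea of
\cite{MR}. Writing the differences as powers of $x^N-1$ removes the row
permutations and the counting of residue classes. The largest exponent above is
$\lfloor(c-1)/N\rfloor=r_\star$, and the same appendix recovers the following
consequence from \cite{MR}.

\begin{cor}\label{cor:mpc}
Under the Assumption, this design has $\Phi=O(\epsilon^2)$,
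$\kappa_2(\bfU_k)=\Theta(\epsilon^{-r_\star})$ and
$\kappa_2(\bfM_i)=O(\epsilon^{-r_\star})$ for all $k$ and $i$.
\end{cor}

\subsection{The Constrained Optimization Problem}\label{sec:opt}

Munim and Ramamoorthy propose a heuristic for the problem
\[
\Phi^\star(C)=\inf\bigl\{\Phi(\bfU,\bfR):\kappa_2(\bfM_i)\le C\text{ for all }i\bigr\}.
\]
The two inputs of Lemma~\ref{lem:exact} give a lower bound for it. Exact decoding
would force the gradient encoded by $x^N-1$ to be zero. Decoding with error
$\delta$ forces each factor $x^N-1$ in a message to shrink the corresponding
gradient by a factor $O(\delta)$, and a message has room for $r_\star$ such
factors.

\begin{theorem}\label{thm:converse}
Let $c>N$ and $0<\delta<1$, and put $\theta=4\delta/(1-\delta)^2$. Every design
with $\Phi(\bfU,\bfR)\le\delta^2$ satisfies, for all $k$ and $i$,
\[
\kappa_2(\bfU_k)\ge\theta^{-r_\star},\qquad
\kappa_2(\bfM_i)\ge\frac{1-\delta}{\sqrt N+\delta}\,\theta^{-r_\star}.
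\]
\end{theorem}

\begin{cor}\label{cor:opt}
For fixed $c>N$, we have $\Phi^\star(C)=\Theta(C^{-2/r_\star})$ as $C\to\infty$.
\end{cor}

The proofs are in Appendix, \S\ref{app:converse} and \S\ref{app:opt}.
Corollary~\ref{cor:opt} does not depend on the Assumption, because we exhibit
$\bfB$ and $\bfH$ that satisfy it.

\section{Conclusions and Future Work}

The error of CERAR comes from the factor $x^{-N}$ in \eqref{eq:key}. Evaluation
near $x=1$ makes its effect small. No encoding removes it once $1$ and $x^N$ are
both available as messages, and the powers of $x^N-1$ determine the cost in
conditioning. Our upper and lower bounds on $\Phi^\star(C)$ agree only up to
factors depending on $N$ and $c$, and they concern only the CERAR transmission
schedule. Finding the best constants, and deciding whether another schedule of
the same rate is better conditioned, are left open.

\section{Appendix}

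\subsection{The transmissions behind \eqref{eq:M}}\label{app:protocol}

Let $p_{i,n}$ be the coefficient of $x^n$ in $P_i$, taken to be zero unless
$0\le n<c$. In round $n+1$, for $0\le n<L$, worker $W_i$ forwards what it last
received, after adding a new symbol and removing its own symbol that has gone
around the ring:
\[
y_{i,n}=y_{i-1,n-1}+p_{i,n}-p_{i,n-N},\qquad y_{i,-1}=0 .
\]
By induction, $y_{i,n}=\sum_{m=0}^{N-1}p_{i-m,n-m}$. So $W_i$ receives the
coefficients of $x^0,\dots,x^{L-1}$ in $\sum_{m=0}^{N-1}x^mP_{i-1-m}=Y_i$. The
coefficient of $x^L$ is its own symbol $p_{i,c-1}$.

\subsection{Proof of Theorem~\ref{thm:sv} and Corollary~\ref{cor:mpc}}\label{app:sv}

Let $\ev$ be the linear map on Laurent polynomials with $\ev(x^n)=a_n$. Then
$\ev(x^NP)=\ev(P)\bfD$, and $PA_\ell(\epsilon)=\ev(x^\ell P)$ when $\deg P<c$.

Let $F$ be the $c\times c$ matrix whose row $n=mN+t$ is $x^t(x^N-1)^m$. This
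polynomial is monic of degree $n$, so $F$ is invertible. Row $n$ of
$FA_\ell(\epsilon)$ is
\[
\ev\bigl(x^{\ell+t}(x^N-1)^m\bigr)=a_{\ell+t}(\bfD-I_c)^m=\epsilon^m a_{\ell+t}\bfH^m .
\]
Since $a_{\ell+t}\to b_{(\ell+t)\bmod N}$, we obtain
\[
A_\ell(\epsilon)=F^{-1}\operatorname{diag}\bigl(\epsilon^{\lfloor n/N\rfloor}\bigr)_{0\le n<c}
\bigl(K^{(\ell)}+o(1)\bigr).
\]
Multiplication on either side by an invertible matrix $X$ changes each singular
value by a factor between $\sigma_{\min}(X)$ and $\sigma_{\max}(X)$ \cite{HJ}.
Both outer factors have all their singular values of order $1$, and
Theorem~\ref{thm:sv} follows.

For the corollary, we have $g_k=\ev(x^{N-1-k}P_k)$ and $\hat g_i=\ev(x^{-i}Y_i)$.
Applying $\ev$ to \eqref{eq:key} shows that the error of $W_i$ is
$(\sum_{k<i}g_k)(\bfD^{-1}-I_c)$, so $\Phi=O(\epsilon^2)$. By the theorem,
$\norm{\bfU_k}=\Theta(\epsilon^{-r_\star})$ and $\sigma_{\min}(\bfU_k)=\Theta(1)$.
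For a column vector $w$, each of the $N$ blocks of $\bfM_iw$ is some $\bfU_k$ times
$c$ consecutive entries of $w$, and every entry of $w$ is used at least once.
Therefore
\begin{equation}\label{eq:Mbounds}
\min_k\sigma_{\min}(\bfU_k)\,\norm{w}\le\norm{\bfM_iw}
\le\sqrt N\max_k\norm{\bfU_k}\,\norm{w},
\end{equation}
which gives $\kappa_2(\bfM_i)=O(\epsilon^{-r_\star})$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:converse}}\label{app:converse}

We have $\norm{\bfM_i\bfR_i-\bfT}\le\delta$ for every $i$. Hence any input for
which some $Y_i$ vanishes satisfies
\begin{equation}\label{eq:silent}
\Bigl\lVert\sum_kg_k\Bigr\rVert\le\delta\sum_k\norm{g_k}.
\end{equation}
As $\delta<1$, inputs supported at one worker show that each $\bfU_k$ is
invertible. By cyclic symmetry it suffices to bound $\kappa_2(\bfU_0)$.

For a polynomial $P$ with $\deg P<c-N$, define $u,u',v$ by
\[
u\bfU_0=P,\qquad u'\bfU_0=x^NP,\qquad v\bfU_1=xP .
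\]
By \eqref{eq:two}, the inputs $(u,-v,0,\dots,0)$ and $(u',-v,0,\dots,0)$ give
$Y_0=0$ and $Y_1=0$, respectively. Put $\eta=2\delta/(1-\delta)$. From
\eqref{eq:silent},
\[
\norm{u-v}\le\delta(\norm u+\norm v)\le\delta(2\norm u+\norm{u-v}),
\]
so $\norm{u-v}\le\eta\norm u$. In the same way,
$\norm{u'-v}\le\eta\norm v\le\eta(1+\eta)\norm u$. Since $\eta(2+\eta)=\theta$, we
get $\norm{u'-u}\le\theta\norm u$, that is,
\[
\norm{\bigl((x^N-1)P\bigr)\bfU_0^{-1}}\le\theta\norm{P\bfU_0^{-1}}.
\]
Because $r_\star N<c$, we may apply this to $P=(x^N-1)^m$ for
$m=0,\dots,r_\star-1$. The coefficient vector of $Q=(x^N-1)^{r_\star}$ has norm at
least $1$, and that of the polynomial $1$ has norm $1$. Hence
\[
\norm{\bfU_0}^{-1}\le\norm{Q\bfU_0^{-1}}\le\theta^{r_\star}\norm{\bfU_0^{-1}},
\]
which is the first claim.

For the second claim, one block row of $\bfM_i$ is $\bfU_0$ padded with zeros. So
$\norm{\bfM_i}\ge\norm{\bfU_0}$, and $\bfU_0S=I_c+E$, where $S$ is a submatrix of
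$\bfR_i$ and $\norm E\le\delta$. Thus
$\norm{\bfU_0^{-1}}=\norm{S(I_c+E)^{-1}}\le\norm{\bfR_i}/(1-\delta)$. Moreover,
$\sigma_{\min}(\bfM_i)>0$ by \eqref{eq:Mbounds}, and
$\sigma_{\min}(\bfM_i)\norm{\bfR_i}\le\norm{\bfM_i\bfR_i}\le\sqrt N+\delta$.
Combining these,
\[
\kappa_2(\bfM_i)\ge\frac{\norm{\bfU_0}\norm{\bfR_i}}{\sqrt N+\delta}
\ge\frac{1-\delta}{\sqrt N+\delta}\,\kappa_2(\bfU_0),
\]
and the second claim follows from the first.\hfill$\square$

\subsection{Proof of Corollary~\ref{cor:opt}}\label{app:opt}

Let $C\ge1$ and take a feasible design with $\Phi=\delta^2$, where $\delta>0$ by
Lemma~\ref{lem:exact}. If $\delta\le1/2$, Theorem~\ref{thm:converse} gives
$C\ge(16\delta)^{-r_\star}/(3\sqrt N)$, so
$\delta\ge\frac1{16}(3\sqrt N\,C)^{-1/r_\star}$. This last inequality is trivial
if $\delta>1/2$. The lower bound follows.

For the upper bound, write $c=\beta N+s$ with $0\le s<N$, and let
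$e_0,\dots,e_{c-1}$ be the unit row vectors. Take $b_t=e_t$, and define $\bfH$ by
\[
e_{mN+t}\bfH=
\begin{cases}
e_{(m+1)N+t}, & m<\beta-1,\\
\sum_{q=0}^{s-1}(t+1)^q\,e_{\beta N+q}, & m=\beta-1,\\
0, & m=\beta,
\end{cases}
\]
for $0\le t<N$ and $0\le mN+t<c$. Then $K^{(\ell)}$ is block diagonal. Its first
block is a permutation matrix of order $\beta N$. Its second block, absent if
$s=0$, is the Vandermonde matrix on the distinct nodes $1+((\ell+t)\bmod N)$,
$0\le t<s$. So the Assumption holds, and Corollary~\ref{cor:mpc} gives a constant
$\alpha$ such that $\kappa_2(\bfM_i)\le\alpha\epsilon^{-r_\star}$ for all $i$ and
all small $\epsilon$. For large $C$, the choice $\epsilon=(\alpha/C)^{1/r_\star}$
is feasible and has $\Phi=O(C^{-2/r_\star})$.\hfill$\square$

\end{document}
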